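# MPPI without the Curse of Horizon: Global Convergence of Sampling-based MPC and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Predictive Path Integral control (MPPI) is routinely applied to nonconvex and nonsmooth problems, but its general global guarantees need a number of samples exponential in the horizon $H$. We show that linearly many suffice whenever a change of initial state alters the expected cost of a noisy rollout by at most a constant $B$. No convexity, continuity, unique minimizer or bound on the state dimension is needed. From any initial plan, standard isotropic MPPI comes within $\varepsilon$ per stage of the global optimum of the noise-smoothed cost, using $O(\sqrt H)$ updates of $O(\sqrt H)$ samples. For Lipschitz problems with $m$ inputs, the same holds for the true optimum, with $H\exp(\tilde O(mB/\varepsilon))$ rollouts in total. Every algorithm that observes total rollout costs needs $H\exp(\Omega(mB/\varepsilon))$. We also prove that warm-started MPPI with one update per control step is near-optimal in closed loop. For smooth systems this takes a batch size independent of $H$. The analysis rests on an exact decomposition: MPPI with $N$ samples and temperature $\lambda$ is a stochastic-gradient Langevin scheme at temperature $\lambda/(2(N-1))$.

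## 1. Introduction

Sampling-based Model Predictive Control (MPC) perturbs a plan at random, simulates the perturbed plans, and averages them with weights that favor low cost. Its best-known form is MPPI (Williams et al., 2016). It needs only a simulator and parallelizes well, so it is a common choice for problems with contacts, obstacles or learned models.

Theory has not explained why a moderate number of samples can search a nonconvex landscape whose dimension grows with the horizon. Yi et al. (2024) proved that MPPI contracts on quadratic costs in the infinite-sample limit. They left open finite samples, nondifferentiable systems and the receding horizon. Recent work treats finite samples and general nonconvex costs by bounding the distance to the infinite-sample update (Fiedler and Borghi, 2026; Lei et al., 2026). The resulting sample sizes are exponential in $H$.

We treat the Monte Carlo error as part of the search. It acts as thermal noise and carries the plan out of local minima. A control problem can have exponentially many local minima, but they can be repaired one short time interval at a time, and MPPI repairs all intervals simultaneously. This gives three contributions.

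- **Global convergence with $O(H)$ rollouts.** Under a bounded-memory assumption, standard MPPI approaches the globally optimal cost per stage geometrically, down to any prescribed error (Theorem 1 and Corollary 2). Dynamics and costs may be stochastic and discontinuous. For smooth deterministic systems, two samples per update are enough.
- **Optimal tuning and lower bounds.** The analysis prescribes $\lambda\propto N$ and a sampling standard deviation $\sigma\propto N/\sqrt H$. No weighting rule tolerates a larger $\sigma$, up to a factor $\sqrt{\log N}$ (Theorem 3). No algorithm using total rollout costs improves the order in $H$, or improves the exponent $mB/\varepsilon$ by more than logarithmic factors (Theorem 4).
- **A closed-loop guarantee.** MPPI with a shifted warm start and a single update per control step has average regret at most $\varepsilon$ against the best input sequence for the whole run (Theorem 5 and Corollary 6). Exact MPC can fail under the same assumption.

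Together these results determine the worst-case rollout complexity of a broad class of nonconvex control problems, and show that standard MPPI attains it, up to logarithms in the exponent.

## 2. Preliminaries and Related Work

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\xi$ is a standard Gaussian vector, and $\mathbb T=\mathbb R/4\mathbb Z$. Intervals are sets of consecutive stages, and $U_I$ is the restriction of a plan $U$ to the interval $I$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Optimal Control and MPC

The state $x_t$ lies in an arbitrary measurable space, and the input is $u_t\in\mathbb R^m$. Given $(x_t,u_t)$, a stage cost $c_t\in[0,1]$ and the next state $x_{t+1}$ are drawn from a Markov kernel that may depend on $t$. Deterministic systems are a special case.

Physical inputs lie in $[-1,1]^m$. We enforce this by passing each coordinate through $u\mapsto\sin(\pi u/2)$, or by reflecting it at $\pm1$. The kernels are then $4$-periodic in every input coordinate, which is all that we use.

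For an interval $I$ and a noise level $r\ge0$, let
$$
J_I^r(x;U)=\mathbb E\sum_{t\in I}c_t ,
$$
where the system enters $I$ in state $x$ and receives the inputs $U_I+r\xi$. Write $J^r=J^r_{[1,H]}(x_1;\cdot)$ and $J=J^0$. The planning problem is to minimize $J$. The smoothed cost $J^r$ measures a plan under input noise. It is the natural objective when $J$ is discontinuous, since $J$ may then be small only on a set of measure zero. MPC repeats the planning problem on a moving window and applies the first input each time.

### 2.2 Guarantees for Sampling-based MPC

With infinitely many samples, MPPI is a preconditioned gradient step on a smoothed objective (Fazlyab et al., 2026). It converges globally at low temperature by the Laplace principle (Fornasier et al., 2026). Yi et al. (2026) prove global convergence of an annealed method when the Gibbs measure is concentrated around a locally strongly convex minimizer.

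The closest results are those of Fiedler and Borghi (2026) and Lei et al. (2026). The explicit sample size of the former has the form $(1+M\sigma^2/\lambda)^{mH/2}$, where $M$ is a curvature bound. That of the latter grows with the $\chi^2$ divergence between the Gibbs posterior and the sampling law, which is exponential in $H$ even for separable costs. Both assume a unique minimizer and bound the distance to it. They use no temporal structure, whereas we use such structure and bound the cost per stage.

Yoon and Kim (2026a,b) and Lei et al. (2026) obtain closed-loop stability or recurrence by comparing MPPI with an ideal controller. Pan et al. (2026) derive an exponential sample requirement for unstable linear systems and propose sampling through feedback. Horizon splitting (arXiv:2612.09522) reduces the sample requirement by changing the algorithm. Under our assumption, too, a method that cuts the horizon into short pieces can scale linearly. Our point is that MPPI does so while seeing only one number per rollout and knowing nothing about the order of the stages.

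Several ideas in the proofs come from other fields.

- That a finite population acts as a temperature is classical in quantitative genetics (Lande, 1976). That averaging permits larger mutations is known for evolution strategies (Beyer, 2001).
- Global optimization by Langevin schemes is analyzed by Raginsky et al. (2017) and Naldi et al. (2026). Their constants are in general exponential in the dimension.
- Size-independent log-Sobolev inequalities for one-dimensional spin systems go back to Zegarlinski (1990). We prove a version with an additive defect that needs no decay of interactions.
- Our Langevin lemma combines the one-step inequality of Durmus et al. (2019) with the Moreau-envelope argument of Davis and Drusvyatskiy (2019), applied to the proximal step of Jordan et al. (1998).

## 3. Problem Formulation

We study the update analyzed by Yi et al. (2024), with isotropic covariance and $N\ge2$ samples. Given $U_{\rm in}\in\mathbb R^{mH}$, draw independent plans
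$$
U_i\sim\mathcal N(U_{\rm in},\Sigma),\qquad \Sigma=\tfrac{N}{N-1}\sigma^2 I,\qquad 0<\sigma\le1 .
$$
The factor $N/(N-1)$ only fixes the meaning of $\sigma$. Simulate each plan once, independently, record its total cost $S_i$, and return
$$
U_{\rm out}=\frac{\sum_{i=1}^N U_i\,e^{-S_i/\lambda}}{\sum_{i=1}^N e^{-S_i/\lambda}} .\tag{1}
$$
Let $U^K$ be the plan after $K$ updates, which use $NK$ rollouts.

We work under either of two assumptions. In both, $B\ge1$.

**Assumption 1 (bounded memory).** For $r=\sigma/\sqrt2$, every interval $I$, every plan $U$ and all states $x,x'$,
$$
|J_I^r(x;U)-J_I^r(x';U)|\le B .\tag{2}
$$

If (2) holds at one noise level, averaging over $U$ shows that it holds at all larger levels. In particular, it suffices to check $r=0$.

For consecutive intervals $I',I''$, with $I'$ possibly empty, define the *cut remainder*
$$
R^r=J^r_{I'\cup I''}(x;\cdot)-J^r_{I'}(x;\cdot)-J^r_{I''}(x';\cdot).\tag{3}
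$$
It is the effect of resetting the state to $x'$ between the two intervals.

**Assumption 2 (smooth bounded memory).** The system is deterministic. All cut remainders $R^0$ and one-stage costs $J^0_{\{t\}}(x;\cdot)$ are $C^2$ in the plan, and their values, gradients and Hessians have norm at most $B$.

Set $s=\sigma/\sqrt2$ under Assumption 1 and $s=1$ under Assumption 2. For an accuracy $\varepsilon\in(0,1/2]$, define
$$
q=\log\frac{2mB}{\varepsilon s},\qquad
\tau=\frac{c_0\,\varepsilon}{mq},\qquad
\Lambda=\exp\Big(\frac{C_0\,mBq^2}{\varepsilon}\Big),\tag{4}
$$
where $c_0,C_0>0$ are absolute constants fixed in Appendix A.4. None of these quantities depends on $H$ or on the state space. We choose the MPPI temperature, and define the resulting step size, by
$$
\lambda=2\tau(N-1),\qquad \eta=\sigma^2/\lambda .\tag{5}
$$

## 4. Main Theoretical Results

Does MPPI find a globally good plan with finitely many samples? How should its covariance and temperature scale? Could another method need fewer rollouts? Sections 4.1–4.3 answer these questions in turn. All proofs are in Appendix A.

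### 4.1 Convergence Analysis for Nonconvex $J(U)$

**Theorem 1.** *Suppose Assumption 1 or Assumption 2 holds, and let $\lambda,\eta$ be as in (5). For every $H\ge1$, $N\ge2$, $K\ge0$ and every initial plan,*
$$
\frac{\mathbb E J^\sigma(U^K)-\min J^\sigma}{H}\ \le\ \frac\varepsilon2+\Lambda e^{-\eta K/\Lambda}+\Lambda\eta\Big(1+\frac HN\Big).\tag{6}
$$

The first term is the price of positive temperature. The second is a global contraction whose rate, for a given step size, does not depend on $H$. The third is the sampling and discretization error.

The mechanism can be read off from (1). The unweighted mean of the $N$ perturbations is Gaussian with covariance $\sigma^2I/(N-1)=2\eta\tau I$, and it is independent of their deviations from that mean. Hence
$$
V=U_{\rm in}+\sqrt{2\eta\tau}\,\xi,\qquad U_{\rm out}=V+\Delta ,
$$
where $\Delta$ is a slightly biased estimate of $-\eta\nabla J^\sigma(V)$. This is a Langevin step at temperature $\tau$. Bounded memory makes the Gibbs measure $e^{-J^\sigma/\tau}$ behave like a product over short intervals, and these relax in parallel.

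The noise is essential. If $J(U)=\sum_t c(u_t)$ with $c$ even, then $U=0$ is a fixed point of the infinite-sample update for every $\lambda$ and $\sigma$, even when it is a poor local minimum.

**Example 1 (contracting systems).** Let $x_{t+1}=F_t(x_t,u_t)$ be a $\rho$-contraction in $x_t$ on a set of diameter $d$. Let the stage costs be $G$-Lipschitz in the state. Then (2) holds at $r=0$ with $B=\max\{1,Gd/(1-\rho)\}$, whatever the dependence on the input. This includes unstable plants made contracting by an inner feedback loop whose reference is the input.

Suppose also that the state set is convex and that dynamics and costs are $C^2$ with uniformly bounded derivatives. The chain rule gives $\partial c_k/\partial u_t=O(\rho^{k-t})$ and $\partial^2J/\partial u_t\partial u_k=O(\rho^{|k-t|})$, and likewise with the initial state in place of $u_t$. Assumption 2 then holds with $B$ independent of $H$.

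**Example 2 (systems mixed by the noise).** Suppose that, under any noisy plan, the $k$-step state laws from any two states are within total variation distance $1-p$. Then Assumption 1 holds with $B=k/p$ for all measurable costs. An instance is $x_{t+1}=F_t(x_t)+u_t$ on $\mathbb T^m$, where $F_t$ may be discontinuous or chaotic.

### 4.2 Optimal Covariance and Temperature Design

Balancing the last two terms of (6) gives $\eta\propto N/H$, that is,
$$
\lambda\propto N,\qquad \sigma\propto N/\sqrt H,\qquad K\propto H/N .\tag{7}
$$

**Corollary 2.** *Let $\lambda$ be as in (5). In each case below, MPPI uses at most $\Lambda^7H$ rollouts.*

*(a) Under Assumption 1, the choice $N=\lceil\Lambda^2\sqrt H\rceil$ and $K=\lceil\Lambda^2N\rceil$ gives $\mathbb EJ^\sigma(U^K)\le\min J^\sigma+\varepsilon H$.*

*(b) Suppose (2) holds at $r=0$ and $|J(U)-J(U')|\le B\sum_t\|u_t-u_t'\|$. With $\sigma=\varepsilon/(2B\sqrt m)$, the choice in (a) gives $\mathbb EJ(U^K)\le\min J+2\varepsilon H$, and*
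$$
NK\le H\exp\Big(C\,\frac{mB}{\varepsilon}\log^2\frac{2mB}{\varepsilon}\Big).
$$

*(c) Under Assumption 2, take any $2\le N\le2\sqrt H$. The choice $\sigma^2=\lambda N/(\Lambda^2H)$ and $K=\lceil\Lambda^4H/N\rceil$ gives $\mathbb EJ(U^K)\le\min J+\varepsilon H$.*

The next theorem shows that the scaling (7) cannot be improved by changing the weights. It covers every temperature schedule, elite averaging and best-of-$N$ selection.

**Theorem 3.** *Let $m=1$, $c_t=\frac12(1-\sin(\pi u_t/2))$ and $U^0=0$, so that $\min J=0$. Sample as in Section 3, but let each update return an arbitrary data-dependent convex combination of the $N$ samples. If $\mathbb EJ(U^K)\le H/4$, then*
$$
\sigma\le C\,N\sqrt{\frac{\log N}{H}}
\qquad\text{and}\qquad
K\ge\frac c\sigma\sqrt{\frac H{\log N}} .
$$

At a fixed sampling scale $\sigma$, the orders $N\asymp\sqrt H$ and $K\asymp\sqrt H$ in Corollary 2(a) are therefore both optimal up to $\sqrt{\log N}$. A bounded number of updates forces $N\ge e^{\Omega(H)}$. Exponential sample sizes are thus unavoidable if a few updates must solve the problem.

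### 4.3 Optimality Beyond MPPI

**Theorem 4.** *Let $\varepsilon\le1/200$, $B\ge1$ and $H\ge B/\varepsilon$. Consider any randomized algorithm that adaptively simulates at most $Q$ plans, observes their total costs, and returns a plan $\hat U$. If $\mathbb EJ(\hat U)\le\min J+\varepsilon H$ on every problem satisfying the hypotheses of Corollary 2(b), then*
$$
Q\ \ge\ \frac H{128}\,2^{\,mB/(160\varepsilon)} .
$$

The minimax rollout complexity of this class is therefore $H\exp(\tilde\Theta(mB/\varepsilon))$, and isotropic MPPI attains it. Covariance design can help on particular problems, but it cannot change this worst-case order. The hard instances have a scalar state and random stage costs.

## 5. The Real-Time MPPI Algorithm

In applications, MPPI usually performs one update per control step and carries the plan forward. In this section the system is defined, and the assumptions hold, for all $t\ge1$.

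> **Algorithm 1 (real-time MPPI).** Start with any plan for stages $1,\dots,H$. For $t=1,\dots,T$:
> 1. Apply (1) once to the plan for stages $t,\dots,t+H-1$, simulating from the observed state $x_t$.
> 2. Execute the first entry of the new plan, plus an independent dither $\sigma\xi_t$.
> 3. Drop the first entry and append an arbitrary last entry.

The dither makes the executed inputs match the benchmark $J^\sigma$. It is unnecessary for smooth systems.

**Theorem 5.** *Suppose Assumption 1 or Assumption 2 holds, and let $\lambda,\eta$ be as in (5). Put $\delta=\eta+\eta^2H(1+H/N)$. For every $T$, Algorithm 1 satisfies*
$$
\frac1T\Big(\mathbb E\sum_{t=1}^Tc_t-\min_UJ^\sigma_{[1,T]}(x_1;U)\Big)
\le\frac\varepsilon2+\frac{2H}T+\Lambda e^{-\eta H/\Lambda}+\Lambda\sqrt\delta .\tag{8}
$$

**Corollary 6.** *The left side of (8) is at most $\varepsilon+2H/T$ in both of the following cases.*

*(a) Assumption 1 holds and $\Lambda^2H^{2/3}\le N\le H/\Lambda^2$.*

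*(b) Assumption 2 holds, $N=\lceil\Lambda^8\rceil$, $H\ge\Lambda^{12}$ and $\sigma^2=\lambda\Lambda^2/H$. In this case the bound also holds without dither and against the noise-free optimum $\min_UJ^0_{[1,T]}(x_1;U)$.*

No single update solves the planning problem. Each input is revised $H$ times as it travels through the window, and these revisions accumulate. For shorter horizons, one can run Corollary 2(a) once every $H$ steps and execute the whole plan with dither. By (2), this gives average regret at most $\varepsilon+B/H+H/T$.

Theorem 5 does not follow from a comparison with exact MPC, as an example adapted from Müller and Grüne (2016) shows. Let the input select the next state among $\{\mathsf w,\mathsf a,\mathsf b\}$. The transitions $\mathsf{ww},\mathsf{wa},\mathsf{ab},\mathsf{ba}$ cost $\frac12,\frac12,0,\frac34$, and all others cost $1$. Assumption 1 holds with $B=1$. For odd $H\ge3$, every optimal plan from $\mathsf w$ waits one step so that it can finish with $\mathsf{ab}$. Exact MPC therefore waits forever and pays $\frac12$ per step, while alternating between $\mathsf a$ and $\mathsf b$ costs $\frac38$.

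## 6. Limitations and Future Work

The results are theoretical, and we report no experiments. They bound the expected cost per stage. The constant $\Lambda$ is far too large to set parameters numerically, although Theorem 4 shows that its exponential form is necessary.

The proof uses temperatures at which the weights are close to uniform, whereas many implementations use concentrated weights. It also uses a periodic input map, so clipping is not covered. Bounded memory excludes systems in which an early mistake has a permanent cost. For stochastic systems our benchmark is the best input sequence, which may be worse than the best feedback policy. Removing these restrictions, and finding natural classes with polynomial dependence on $1/\varepsilon$, are the main open directions.

## Appendix A. Proof Details

By periodicity, we regard plans as points of a flat torus. On $\mathbb T^n$, let $W$ be the quadratic Wasserstein distance and let $\mathrm{Ent}(\nu)\ge0$ be the relative entropy with respect to the uniform probability measure. Write
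$$
\mathrm{Fi}(\nu\|\pi)=\int\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2d\nu .
$$
We say that $\pi$ satisfies $\mathrm{LSI}(\gamma)$ if $\mathrm{KL}(\nu\|\pi)\le\gamma\,\mathrm{Fi}(\nu\|\pi)$ for all $\nu$ with positive Lipschitz density. Besides textbook inequalities, we use three published facts.

**(F1)** The uniform measure on $\mathbb T$ satisfies $\mathrm{LSI}(1)$. Products of measures satisfying $\mathrm{LSI}(\gamma)$ satisfy $\mathrm{LSI}(\gamma)$. Reweighting by $e^{h}$ with $|h|\le M$ multiplies $\gamma$ by at most $e^{2M}$ (Holley and Stroock, 1987; Bakry et al., 2014, Chapter 5).

**(F2)** For a product measure, $\mathrm{KL}(\nu\|\otimes_j\pi_j)\le\sum_j\mathbb E_\nu\,\mathrm{KL}(\nu(\cdot\mid U_{-j})\|\pi_j)$, where $U_{-j}$ denotes all factors except the $j$th (Boucheron et al., 2013, Chapter 4).

**(F3)** If $\mu$ is the convolution of $\rho$ with $\mathcal N(0,2tI)$ on $\mathbb T^n$, then for every $\nu$,
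$$
W^2(\mu,\nu)\le W^2(\rho,\nu)+2t\,\big(\mathrm{Ent}(\nu)-\mathrm{Ent}(\mu)\big).
$$
This is the integrated evolution variational inequality for the heat flow (Daneri and Savaré, 2008).

### A.1 Consequences of Bounded Memory

Put $f_I=J_I^\sigma(x_1;\cdot)$, using $x_1$ as a reference initial state for every interval. Call a function $R$ *mild* if $|R|\le B$, $\|\nabla R\|\le B/s$ and $\|\nabla^2R\|\le B/s^2$.

**Lemma 7.** *Under either assumption, the following hold.*

*(i) Every cut remainder $R^\sigma$ and every $f_{\{t\}}$ is mild.*

*(ii) If $I\subseteq I_0$, then $J^\sigma_{I_0}(x;\cdot)$ is the sum of $f_I$, two mild functions, and a function that does not depend on $U_I$.*

*(iii) $\|\nabla^2f_I\|\le B(1+\lceil\log_2|I|\rceil)/s^2$.*

*(iv) For a fixed plan $V$ and initial state, the total cost $S$ of an $H$-stage rollout with inputs $V+\sigma\xi$ satisfies $\mathbb Ee^{z(S-\mathbb ES)}\le\exp\big(9z^2\sigma^2B^2H/(2s^2)\big)$ for all real $z$.*

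*Proof.* (i) Under Assumption 2, Gaussian convolution preserves the assumed bounds. Under Assumption 1, the Markov property gives
$$
R^s(U)=\mathbb E\big[J^s_{I''}(X;U)-J^s_{I''}(x';U)\big],
$$
where $X$ is the state on entering $I''$. So $|R^s|\le B$. Since $\sigma^2=2s^2$, we have $R^\sigma(U)=\mathbb ER^s(U+s\xi)$. Its first two derivatives along a unit vector $v$ are
$$
s^{-1}\mathbb E\big[R^s(U+s\xi)\,v^\top\xi\big],\qquad
s^{-2}\mathbb E\big[R^s(U+s\xi)\,((v^\top\xi)^2-1)\big].
$$
Now $\mathbb E|v^\top\xi|\le1$ and $\mathbb E|(v^\top\xi)^2-1|=4/\sqrt{2\pi e}<1$. The same argument applies to one-stage costs.

(ii) Apply (3) at the two ends of $I$.

(iii) Halve $I$. Then $f_I=f_{I'}+f_{I''}+R^\sigma$, and the first two terms have a block-diagonal Hessian. Each level of halving adds at most $B/s^2$.

(iv) Under Assumption 1, consider the martingale $\sum_{k\le t}c_k+J^\sigma_{[t+1,H]}(x_{t+1};V)$. Given the past, each increment lies in an interval of length $1+B\le2B$. Hoeffding's lemma gives the bound $\exp(z^2B^2H/2)$, which suffices because $\sigma\ge s$.

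Under Assumption 2, the decomposition in (ii) also holds without noise. With $I=\{t\}$ it gives
$$
\|\nabla_{u_t}J^0_{I_0}(x;\cdot)\|\le3B .\tag{9}
$$
So $S$ is a $3\sigma B\sqrt H$-Lipschitz function of $\xi$, and Gaussian concentration applies. ∎

The next lemma is the reason that the contraction rate does not depend on the horizon.

**Lemma 8.** *Let $L\ge1$ be an integer and let $\pi_I\propto e^{-f_I/\tau}$. For every interval $I$ and every $\nu$ with positive Lipschitz density,*
$$
\tau\,\mathrm{KL}(\nu\|\pi_I)\le A\tau^2\,\mathrm{Fi}(\nu\|\pi_I)+\frac{10B|I|}L,
\qquad A=\frac1\tau\exp\frac{2B(4+\log_2L)}\tau .
$$

*Proof.* Split $I$ into $k=\lceil|I|/L\rceil$ intervals $I_j$ of length at most $L$, and write $\pi_j=\pi_{I_j}$. Repeated halving and (F1) show that $\pi_j$ satisfies LSI with constant $\exp(2B(1+\lceil\log_2L\rceil)/\tau)$. This proves the case $k=1$.

Let $k\ge2$. By Lemma 7(ii), the conditional law $\pi_I(\cdot\mid U_{-j})$ is $\pi_j$ reweighted by $e^h$ with $|h|\le2B/\tau$. It therefore satisfies $\mathrm{LSI}(A\tau)$, and its density with respect to $\pi_j$ is at most $e^{4B/\tau}$. Also $|f_I-\sum_jf_{I_j}|\le(k-1)B$. Using (F2),
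$$
\begin{aligned}
\mathrm{KL}(\nu\|\pi_I)
&\le\mathrm{KL}(\nu\|\otimes_j\pi_j)+\frac{2(k-1)B}\tau\\
&\le\sum_j\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid U_{-j})\,\|\,\pi_I(\cdot\mid U_{-j})\big)+\frac{4kB+2(k-1)B}\tau\\
&\le A\tau\,\mathrm{Fi}(\nu\|\pi_I)+\frac{10(k-1)B}\tau .
\end{aligned}
$$
The last step uses that the expected conditional Fisher informations sum to the full one, and that $k\le2(k-1)$. Finally, $k-1\le|I|/L$. ∎

### A.2 MPPI as a Langevin Step

**Lemma 9.** *Fix $U_{\rm in}$, a window of $H$ stages and its initial state, and let $f$ be the $\sigma$-smoothed cost on that window. Suppose $a:=3\sigma B\sqrt H/(s\lambda)\le1$. Then $U_{\rm out}=V+\Delta$, where $V\sim\mathcal N(U_{\rm in},2\eta\tau I)$ and*
$$
\big\|\mathbb E[\Delta\mid V]+\eta\nabla f(V)\big\|\le C\sigma a^2,\qquad
\mathbb E\big[\|\Delta\|^2\mid V\big]\le C\sigma^2a^2\Big(1+\frac{mH}N\Big).
$$

*Proof.* Let $V=\frac1N\sum_iU_i$ and $\zeta_i=U_i-V$. The covariance of $V$ is $\sigma^2I/(N-1)=2\eta\tau I$. The family $(\zeta_i)$ is independent of $V$, sums to zero, and has marginals $\mathcal N(0,\sigma^2I)$. With $w_i$ the normalized weights in (1), we have $\Delta=\sum_iw_i\zeta_i$. Condition on $V$ from now on.

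Put $Y_i=(\bar S-S_i)/\lambda$, where $\bar S=\frac1N\sum_jS_j$. Each $S_i$ satisfies Lemma 7(iv). The Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{zY_i}\le e^{2z^2a^2}$, with no independence needed. Since $a\le1$ and $|e^y-1-y|\le y^2e^{|y|}$,
$$
\|Y_i\|_{L^8}\le Ca,\qquad \|e^{Y_i}\|_{L^8}\le C,\qquad \|e^{Y_i}-1-Y_i\|_{L^8}\le Ca^2 .
$$
Let $M=\frac1N\sum_je^{Y_j}$. Since $\sum_jY_j=0$, we have $M\ge1$ and $\|M-1\|_{L^8}\le Ca^2$. Therefore
$$
Nw_i=\frac{e^{Y_i}}M=1+Y_i+r_i,\qquad
r_i=(e^{Y_i}-1-Y_i)-e^{Y_i}\frac{M-1}M,\qquad \|r_i\|_{L^4}\le Ca^2 .
$$
As $\sum_i\zeta_i=0$,
$$
\Delta=\frac1N\sum_i(Y_i+r_i)\zeta_i=-\frac1{N\lambda}\sum_iS_i\zeta_i+\frac1N\sum_ir_i\zeta_i .
$$
Differentiating the Gaussian density gives $\mathbb E[S_i\zeta_i]=\sigma^2\nabla f(V)$. For each unit vector $v$, we have $|\mathbb E[r_i\,v^\top\zeta_i]|\le\sigma\|r_i\|_{L^2}$. This proves the first bound.

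Let $Z$ be the $mH\times N$ matrix with columns $\zeta_i$. It is a matrix of independent centered Gaussians of variance at most $2\sigma^2$, multiplied by an orthogonal projection. Hence $(\mathbb E\|Z\|^4)^{1/2}\le C\sigma^2(mH+N)$. The second bound follows from Cauchy–Schwarz and
$$
\|\Delta\|^2\le\|Z\|^2\,N^{-2}\sum_i(Y_i+r_i)^2 .\qquad∎
$$

### A.3 Langevin Steps with Inexact Gradients

The next lemma imposes no continuity or Markov property on the increments $\Delta^k$.

**Lemma 10.** *Let $g\in C^2(\mathbb T^n)$ with $\|\nabla^2g\|\le\beta$, and let $\beta,A\ge1$, $D\ge0$ and $\tau,\eta\in(0,1]$. Suppose $\pi\propto e^{-g/\tau}$ satisfies*
$$
\tau\,\mathrm{KL}(\nu\|\pi)\le A\tau^2\,\mathrm{Fi}(\nu\|\pi)+D
$$
*for all $\nu$ with positive Lipschitz density. Let*
$$
V^k=X^k+\sqrt{2\eta\tau}\,\xi^k,\qquad X^{k+1}=V^k+\Delta^k
$$
*on $\mathbb T^n$, where $\xi^k$ is independent of $X^k$ and $\Delta^k\in\mathbb R^n$ is square integrable. Put $b_k^2=\mathbb E\|\eta^{-1}\mathbb E[\Delta^k\mid V^k]+\nabla g(V^k)\|^2$ and $\theta=1-\eta/(5A)$. Then*
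$$
\begin{aligned}
\mathbb Eg(X^K)-\min g\le{}&2n\tau\Big(1+\log\frac\beta\tau\Big)+2D+C\beta n\theta^K+CA\beta^2\eta\tau n\\
&+8\sum_{k<K}\theta^{K-1-k}\big(\eta b_k^2+\beta\,\mathbb E\|\Delta^k\|^2\big).
\end{aligned}
$$

*Proof.* Let $F(\nu)=\int g\,d\nu+\tau\,\mathrm{Ent}(\nu)$, so that $F(\nu)-F(\pi)=\tau\,\mathrm{KL}(\nu\|\pi)$. With $\kappa=4\beta$, define
$$
\Phi(\rho)=\min_\nu\big\{F(\nu)+\kappa W^2(\rho,\nu)\big\}.
$$
The minimum exists by compactness and lower semicontinuity. Let $\rho_k$ and $\mu$ be the laws of $X^k$ and $V^k$. Let $\nu$ be a minimizer for $\rho_k$, and put $\omega=W(\rho_k,\nu)$.

**Step 1: the proximal distance controls the gap.** By Kantorovich duality, for every $\nu'$,
$$
\kappa W^2(\rho_k,\nu')=\max_\psi\Big\{\int\psi\,d\nu'+\int\psi^c\,d\rho_k\Big\},\qquad
\psi^c(x)=\min_y\{\kappa\,\mathrm{dist}(x,y)^2-\psi(y)\}.
$$
Here $\psi$ ranges over the compact convex set of $4\kappa\sqrt n$-Lipschitz functions vanishing at $0$. After adding $F(\nu')$, the expression is convex and lower semicontinuous in $\nu'$, and concave and continuous in $\psi$. Sion's minimax theorem, applied over measures of finite entropy, gives a $\psi$ such that $(\nu,\psi)$ is a saddle point.

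Minimality in $\nu$ gives $\nu\propto e^{-(g+\psi)/\tau}$, a positive Lipschitz density. Maximality in $\psi$ implies that, for almost every pair $(x,y)$ of an optimal coupling, $y$ attains the minimum defining $\psi^c(x)$. Since $\psi$ is differentiable $\nu$-almost everywhere, $\|\nabla\psi(y)\|\le2\kappa\,\mathrm{dist}(x,y)$ almost surely. Thus
$$
\tau^2\,\mathrm{Fi}(\nu\|\pi)=\int\|\nabla\psi\|^2d\nu\le4\kappa^2\omega^2 ,
$$
and consequently
$$
\Phi(\rho_k)-F(\pi)=\tau\,\mathrm{KL}(\nu\|\pi)+\kappa\omega^2\le5A\kappa^2\omega^2+D .\tag{10}
$$

**Step 2: one update decreases $\Phi$.** Couple $Y\sim\nu$ optimally with $V^k$, conditionally independently of $\Delta^k$ given $V^k$. Let $Z\in\mathbb R^n$ be a shortest representative of $Y-V^k$. Then $W^2(\rho_{k+1},\nu)\le\mathbb E\|Z-\Delta^k\|^2$. Expand the square and use
$$
\nabla g(V^k)^\top Z\le g(Y)-g(V^k)+\tfrac\beta2\|Z\|^2,\qquad 2|v^\top Z|\le\beta\|Z\|^2+\|v\|^2/\beta .
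$$
This gives
$$
W^2(\rho_{k+1},\nu)\le(1+2\eta\beta)W^2(\mu,\nu)+2\eta\int g\,d(\nu-\mu)+E_k,
$$
where $E_k=\eta b_k^2/\beta+\mathbb E\|\Delta^k\|^2$. By (F3) with $t=\eta\tau$,
$$
W^2(\rho_{k+1},\nu)\le\omega^2+2\eta\big(F(\nu)-F(\mu)\big)+2\eta\beta W^2(\mu,\nu)+E_k .
$$
Put $h=2\eta\tau n$, so that $W^2(\rho_k,\mu)\le h$. Minimality of $\nu$ gives $F(\nu)-F(\mu)\le\kappa(h-\omega^2)$. The triangle inequality gives $W^2(\mu,\nu)\le2\omega^2+2h$. Using $\nu$ as a candidate in $\Phi(\rho_{k+1})$, we obtain
$$
\Phi(\rho_{k+1})\le\Phi(\rho_k)-\eta\kappa^2\omega^2+3\eta\kappa^2h+\kappa E_k .
$$
By (10), the numbers $y_k=\Phi(\rho_k)-F(\pi)-D$ satisfy
$$
y_{k+1}\le\theta y_k+3\eta\kappa^2h+\kappa E_k .\tag{11}
$$
The torus has squared diameter $4n$, so $g$ has oscillation at most $2\beta n$. Taking the uniform measure as a candidate gives $y_0\le18\beta n$.

**Step 3: from $\Phi$ to the cost.** Let $g_*=\min g$. Smoothness gives $\|\nabla g\|^2\le2\beta(g-g_*)$, and hence
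$$
g(x)-g_*\le2(g(y)-g_*)+\beta\,\mathrm{dist}(x,y)^2 .
$$
Integrate over an optimal coupling of $\rho_K$ with its minimizer. Since $\mathrm{Ent}\ge0$,
$$
\mathbb Eg(X^K)-g_*\le2(\Phi(\rho_K)-g_*)=2y_K+2D+2(F(\pi)-g_*).
$$
Finally, $\pi$ minimizes $F$. Compare it with the uniform measure on a cube of half-width $\sqrt{\tau/\beta}$ around a minimizer of $g$. This gives
$$
F(\pi)-g_*\le n\tau\Big(\frac16+\log2+\frac12\log\frac\beta\tau\Big).
$$
Iterating (11) completes the proof. ∎

### A.4 Proofs of Theorem 1 and Corollary 2

**Constants.** Take $L=\lceil160B/\varepsilon\rceil$, let $A$ be as in Lemma 8, and set
$$
\ell=\Big\lceil\frac{2560AB^2}{\varepsilon s^2}\Big\rceil,\qquad
\beta=\frac{B(2+\log_2(2\ell))}{s^2}.
$$
By (4), $\log A$ and $\log\ell$ are at most $CmBq^2/(c_0\varepsilon)$. Hence $\log(\beta/\tau)\le Cq+2\log(1/c_0)$. We can therefore fix an absolute $c_0\le1$ such that
$$
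2m\tau\big(1+\log(\beta/\tau)\big)\le\varepsilon/8 .\tag{12}
$$
Below, $\Gamma$ denotes a quantity at most $\exp(CmBq^2/\varepsilon)$, which may change from line to line. The constant $C_0$ is fixed last, so that $\Lambda$ dominates every $\Gamma$ that occurs.

**The estimate for one block.** Assume
$$
\eta(1+H/N)\le1/\Lambda .\tag{13}
$$
Since $\lambda\ge\tau N$, we have $a^2=9B^2H\eta/(s^2\lambda)\le1$. So Lemma 9 applies to each update, conditionally on the past.

Let $G^k$ be the vector $\mathbb E[\Delta\mid V]+\eta\nabla f(V)$ of that lemma at update $k$. For an interval $I$ inside the window, put
$$
e_{k,I}=\eta^{-1}\mathbb E\|G^k_I\|^2+\mathbb E\|\Delta_I^k\|^2 .
$$
For any family of disjoint intervals inside the window, Lemma 9 gives
$$
\sum_Ie_{k,I}\le C\lambda a^4+C\sigma^2a^2\Big(1+\frac{mH}N\Big)\le\Gamma\eta^2H\Big(1+\frac HN\Big).\tag{14}
$$

Suppose $\ell\le|I|\le2\ell$ and $I$ stays inside the window during $K$ consecutive updates. The window and its initial state may change between updates. Apply Lemma 10 to $X^k=U^k_I$ and $g=f_I$, with $n=m|I|$ and $D=10B|I|/L$. Its hypotheses hold by Lemmas 7(iii), 8 and 9.

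By Lemma 7(ii), $\|\nabla_If-\nabla f_I\|\le2B/s$. Conditional Jensen's inequality then gives
$$
b_k^2\le 8B^2/s^2+2\eta^{-2}\mathbb E\|G_I^k\|^2 .
$$
Since $\sum_{j\ge0}\theta^j=5A/\eta$, the first term contributes at most $320AB^2/s^2\le\varepsilon|I|/8$ in Lemma 10. The term $2D$ is at most $\varepsilon|I|/8$, and by (12) so is the temperature term. Therefore
$$
\mathbb Ef_I(U_I^K)-\min f_I\le\frac{3\varepsilon}8|I|+\Gamma|I|\big(e^{-\eta K/\Gamma}+\eta\big)+\Gamma\sum_{k<K}\theta^{K-1-k}e_{k,I}.\tag{15}
$$
For the fixed window $[1,H]$ with $H<\ell$, (15) also holds with $I=[1,H]$. In that case $f=f_I$, and the term $8B^2/s^2$ is absent.

**Proof of Theorem 1.** The left side of (6) is at most $1$, so we may assume (13). Partition $[1,H]$ into blocks of length between $\ell$ and $2\ell$, or use one block if $H<\ell$. By Lemma 7(i), $|J^\sigma-\sum_If_I|\le BH/\ell$. Hence
$$
J^\sigma(U)-\min J^\sigma\le\sum_I\big(f_I(U_I)-\min f_I\big)+\varepsilon H/8 .
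$$
Sum (15) over the blocks. By (14), its last term contributes at most $\Gamma\eta H(1+H/N)$. This proves (6). ∎

**Proof of Corollary 2.** We use that $\Lambda$ exceeds any fixed power of $2mB/(\varepsilon s\tau)$ when $C_0$ is large.

(a) We have $\sigma^2/N\le\eta\le1/(\tau N)$. The last two terms of (6) are at most $\Lambda e^{-\sigma^2\Lambda}$ and $2/(\tau\Lambda)$, and each is below $\varepsilon/4$. Also $NK\le8\Lambda^6H$.

(b) Here $|J^\sigma-J|\le B\sigma\sqrt m\,H=\varepsilon H/2$ and $q\le C\log(2mB/\varepsilon)$. Apply (a).

(c) Here $\eta=N/(\Lambda^2H)$ and $\sigma\le2/\Lambda$. The last two terms of (6) are at most $\Lambda e^{-\Lambda}$ and $3/\Lambda$. By (9), $|J^\sigma-J|\le3B\sigma\sqrt m\,H\le\varepsilon H/8$. Finally, $NK\le(\Lambda^4+2)H$. ∎

### A.5 Proofs of the Lower Bounds

**Proof of Theorem 3.** Let $\varphi(U)=\sum_t\sin(\pi u_t/2)$, so that $J=(H-\varphi)/2$. Condition on the current plan $U$, and let $z_1,\dots,z_N$ be the sampled perturbations. For a fixed probability vector $w$,
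$$
\mathbb E\varphi\Big(U+\sum_iw_iz_i\Big)=\exp\Big(-\frac{\pi^2N\sigma^2\|w\|^2}{8(N-1)}\Big)\varphi(U).
$$
The factor is at most $e^{-\sigma^2/N}$, because $\|w\|^2\ge1/N$.

The $H$ summands of $\varphi$ are independent, and each is a $\frac\pi2$-Lipschitz function of $\sum_iw_iz_{i,t}$. Let $\epsilon_t$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$
\mathbb E\sup_w\Big|\varphi\Big(U+\sum_iw_iz_i\Big)-\mathbb E\varphi\Big(U+\sum_iw_iz_i\Big)\Big|
\le C\,\mathbb E\max_i\Big|\sum_t\epsilon_tz_{i,t}\Big|\le C\sigma\sqrt{H\log N}.
$$
The supremum covers data-dependent weights. Hence
$$
\mathbb E|\varphi(U^{k+1})|\le e^{-\sigma^2/N}\,\mathbb E|\varphi(U^k)|+C\sigma\sqrt{H\log N}.
$$
Since $\varphi(U^0)=0$, we obtain $\mathbb E|\varphi(U^K)|\le C\sigma\sqrt{H\log N}\,\min\{K,N/\sigma^2\}$. The hypothesis forces $\mathbb E\varphi(U^K)\ge H/2$, and both claims follow. ∎

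**Proof of Theorem 4.** Put $b=\lfloor B\rfloor$, $L=\lfloor b/(20\varepsilon)\rfloor\ge10b$ and $n=\lfloor H/(2L)\rfloor\ge H/(4L)$.

**Part 1: the instances.** Choose $n$ disjoint segments of $2L$ stages. Give segment $j$ an independent uniform key $z^j\in\{\pm1\}^{mL}$. The state lies in $[0,1]$ and is reset at the start of each segment. During the first $L$ stages it computes, as a running minimum,
$$
y_j=\min_{t,i}\big(z^j_{t,i}\sin(\pi u_{t,i}/2)\big)_+ .
$$
It then holds this value. The next $b$ stages, which we call reward stages, have $\mathrm{Bernoulli}((1-y_j)/2)$ costs. All other stages have $\mathrm{Bernoulli}(1/2)$ costs. Given the inputs, the costs are independent.

A change of state affects at most $b$ stage costs, and $J=H/2-(b/2)\sum_jy_j$. So the hypotheses of Corollary 2(b) hold, and $\min J=H/2-bn/2$.

**Part 2: the information in one rollout.** Fix $j$ and all other keys. Say that a plan *hits* $z$ if it would give $y_j>0$ when $z^j=z$. A plan hits at most one key. Let $P_z$ describe the instance with $z^j=z$. Let $P_0$ describe the instance in which $y_j$ is replaced by $0$. A plan that does not hit $z$ has the same cost distribution in both.

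For a plan that hits $z$, remove the reward stages of the other segments. Their costs are independent of the rest and have the same law in both instances. There remain $M\ge H/2$ stages, whose costs we encode as signs $\epsilon_t=1-2c_t$. These are uniform under $P_0$, and the likelihood ratio is $\prod_t(1+y_j\epsilon_t)$ over the $b$ reward stages.

The likelihood ratio of their sum is the average of this product over all permutations of the $M$ signs. By orthonormality of the monomials in $\epsilon$, its second moment is
$$
\sum_{k=0}^b y_j^{2k}\binom bk^2\Big/\binom Mk\le\sum_{k=0}^b\binom bk\Big(\frac bM\Big)^k\le e^{b^2/M}.
$$
The KL divergence is at most the logarithm of this second moment. By data processing, one observed total cost contributes at most $2b^2/H$.

**Part 3: adaptivity.** Put $h=\lfloor H/(16b^2)\rfloor$. Stop the algorithm just before its $(h+1)$st hit on $z$ is answered. By the chain rule, the stopped transcripts satisfy $\mathrm{KL}(P_z\|P_0)\le1/8$. By Pinsker's inequality they are within total variation distance $1/4$.

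Let $E_z$ be the event that the algorithm is stopped or that its output hits $z$. Since each plan hits at most one key, $\sum_zP_0(E_z)\le1+Q/(h+1)$. Averaging over the key,
$$
\mathbb P\big(y_j(\hat U)>0\big)\le\frac14+2^{-mL}\Big(1+\frac{16b^2Q}H\Big).
$$
If $Q\le H2^{mL}/(128b^2)$, this is at most $1/2$ for every $j$. The expected gap is then at least $bn/4\ge bH/(16L)>\varepsilon H$, a contradiction. Finally, $b^2\le2^{mL/2}$ and $L\ge B/(80\varepsilon)$, which give the stated bound. ∎

### A.6 Proofs for the Receding Horizon

**Proof of Theorem 5.** The left side of (8) is at most $1$, so we may assume $T>2H$, $\eta H\ge\Lambda$ and $\delta\le\Lambda^{-2}$. Then $H\ge\Lambda^3\ge2\ell$. Also $\eta(1+H/N)\le\delta$, so (13) holds.

Tile $[H+1,T]$ with blocks of length $\ell$, leaving fewer than $\ell$ stages over. The first $H$ stages and the leftover stages cost at most $2H$ in total.

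**Part 1: each block is optimized before it is executed.** Let $I$ be a block starting at stage $t_0$. Let $\bar U_I$ be its plan just before the update at time $t_0$. The block lies inside the window during the preceding $H-\ell\ge H/2$ updates, so (15) applies with $K=H-\ell$. Sum over the blocks, bound the powers of $\theta$ by $1$, and apply (14) at each time step. This gives
$$
\sum_I\big(\mathbb Ef_I(\bar U_I)-\min f_I\big)\le T\Big(\frac{3\varepsilon}8+\Gamma e^{-\eta H/\Gamma}+\Gamma\delta\Big).\tag{16}
$$

**Part 2: the plan barely moves during execution.** At time $t\in I$, the executed input is $\bar u_t+d_t+\sigma\xi_t$, where $d_t$ is the sum of at most $\ell$ revisions. By Lemma 9 and (14),
$$
\mathbb E\|d_t\|^2\le2\ell^2\Big(2\eta\tau m+\max_k\mathbb E\|\Delta^k\|^2\Big)\le\Gamma\delta .\tag{17}
$$
Compare the true process with one that agrees with it before $t_0$ and keeps running the same planner, but executes $\bar u_t+\sigma\xi_t$ for $t\in I$. The two differ only in the conditional means of the executed inputs. By the chain rule, their KL divergence is
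$$
\sum_{t\in I}\frac{\mathbb E\|d_t\|^2}{2\sigma^2}.
$$
Under Assumption 1 we have $\sigma^{-2}\le\Gamma$. Pinsker's inequality then gives
$$
\mathbb E\sum_{t\in I}c_t\le\mathbb EJ_I^\sigma(x_{t_0};\bar U_I)+\Gamma\sqrt\delta .\tag{18}
$$
Under Assumption 2, (9) gives the pathwise bound
$$
\sum_{t\in I}c_t\le J_I^0(x_{t_0};\bar U_I+\sigma\xi_I)+3B\sum_{t\in I}\|d_t\| .\tag{19}
$$
Since $\xi_I$ is independent of $(x_{t_0},\bar U_I)$, (17) again gives (18).

**Part 3: comparison with the best sequence.** Lemma 7(i) gives $|J_I^\sigma(x;\cdot)-f_I|\le B$ for every $x$. This bounds the first term on the right of (18) by $\mathbb Ef_I(\bar U_I)+B$. Since costs are nonnegative, it also gives
$$
\sum_I\min f_I\le\min_UJ^\sigma_{[1,T]}(x_1;U)+BT/\ell .
$$
Combining these bounds with (16), (18) and $2B/\ell\le\varepsilon/8$ proves (8). ∎

**Proof of Corollary 6.** (a) From $\sigma^2/N\le\eta\le1/(\tau N)$ we obtain $\eta H/\Lambda\ge\sigma^2\Lambda$. The condition on $N$ forces $H^{1/3}\ge\Lambda^4$, so
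$$
\delta\le\frac1{\tau^2}\Big(\frac1N+\frac H{N^2}+\frac{H^2}{N^3}\Big)\le\frac3{\tau^2\Lambda^6}.
$$
Each of the last two terms of (8) is therefore below $\varepsilon/4$.

(b) Here $\eta=\Lambda^2/H$, $\delta\le3\Lambda^{-4}$ and $\sigma\le1/\Lambda$. The last two terms of (8) sum to at most $\Lambda e^{-\Lambda}+2/\Lambda\le\varepsilon/4$.

Estimates (16) and (17) do not depend on how the observed states are generated, so they also hold without dither. Inequality (19) then holds with the term $\sigma\xi_I$ removed. By (9), passing between $J^0$ and $J^\sigma$, there and in the benchmark, costs at most $6B\sigma\sqrt m\le\varepsilon/4$ per stage. ∎
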